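# A Menu-Size Threshold for Additive Faithfulness of Concave Utility Functions in Discrete Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A common way to learn which features of an item matter to consumers is to fit a logit model with an additive utility and discard the features whose components vanish. This is known to be safe for concave utilities that are monotone at the boundary of the feature space. We ask what happens for all other concave utilities, and find that the answer depends on the number $m$ of items on the menu. With uniformly randomized features, the smallest range at which a concave utility of $n+1$ features can hide one of them from the additive fit is $n(m^{1/n}-1)$, up to absolute constants. A utility of large range can hide all of its relevant features but one, and never all of them. We also show that large menus reveal a randomized feature, for every concave utility of bounded range, if and only if the remaining features have a log-concave density.

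## 1. Introduction

Surveys and retailers learn what people value by showing them a menu of items and recording which one is picked. The standard description of such data is the logit discrete choice model (DCM) of McFadden (1973). When items have many features, the utility is often fitted as a sum of univariate functions, and a feature whose component vanishes is dropped. The average marginal component effects of conjoint analysis (Hainmueller, Hopkins and Yamamoto, 2014) are read in the same way. In general this is unsafe, because interactions can average to zero (Ham, Imai and Janson, 2022).

Concavity can make it safe. Xu, Chen and Lafferty (2016) showed that in least squares regression, under a flatness condition on the design, the additive approximation of a smooth convex function is *faithful*: it retains every relevant variable. Qi, Xu and Lafferty proved the analogue for concave utilities in the DCM under an extra hypothesis, *boundary monotonicity*. This requires $\partial_k f$ to keep one sign on each of the faces $x_k=0$ and $x_k=1$. It excludes utilities as simple as $-(x_1+2x_2-1)^2$. The size of the menu plays no part in their result.

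We ask how large a concave utility must be, relative to the logit noise, in order to hide a relevant feature, and whether offering more items helps. For the uniform design we answer this up to absolute constants, for every menu size and every dimension. The critical range is of order $m$ for two relevant features and $\sqrt m$ for three, and it decreases to $\log m$ as the number of features grows. In particular, boundary monotonicity cannot simply be dropped at any menu size, but it can be replaced by a large enough menu.

The positive results rest on the equality case of the Prékopa–Leindler inequality (Dubuc, 1977). The use of such inequalities for aggregate choice shares goes back to Caplin and Nalebuff (1991). A related fact is that a symmetric convex set in Gaussian space has zero influence in a direction only if it ignores that direction (De, Nadimpalli and Servedio, 2021). Their interpretation of total influence as a derivative under dilation has a counterpart in two of our proofs.

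The difficulty specific to the DCM is that an item competes against other items scored by the same utility. The link from utility to market share therefore depends on the utility itself, and it need not be log-concave. Below the threshold, we show that a vanishing component forces this link to be log-concave. Above it, we construct the utility and its link together by a fixed point argument.

## 2. Discrete Choice Model

A menu consists of $m\ge2$ items $\mathbf x_1,\dots,\mathbf x_m$, drawn independently from a positive continuous density $p$ on $[0,1]^d$. We call $p$ the *design* and write $X$ for a generic item. The utility $f$ is continuous and concave, and its *range* is $B=\max f-\min f$. A feature is *relevant* if $f$ depends on it. Item $i$ is chosen with probability
$$P_i(f)=\frac{e^{f(\mathbf x_i)}}{\sum_{j=1}^m e^{f(\mathbf x_j)}}.$$
An additive consumer term would cancel from this ratio, and we do not include discrete features. The population risk of a candidate utility $\phi$ is
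$$R(\phi)=-\mathbb E\sum_i P_i(f)\log P_i(\phi)=\mathbb E\log\sum_j e^{\phi(\mathbf x_j)}-\mathbb E\sum_iP_i(f)\phi(\mathbf x_i).$$

The probability that an item of utility $u$ is chosen over $m-1$ random competitors is the *share function*
$$G_\phi(u)=\mathbb E\,\frac{e^u}{e^u+S_\phi},\qquad S_\phi=\sum_{j=2}^m e^{\phi(\mathbf x_j)}.$$
It is smooth, has positive derivative, and increases from $0$ to $1$. By symmetry,
$$\mathbb E\,G_\phi(\phi(X))=1/m.\tag{2.1}$$
The *share curve* of feature $k$ is
$$\rho_k^\phi(t)=m\,\mathbb E\,[G_\phi(\phi(X))\mid X_k=t].$$
We write $G=G_f$ and $\rho_k=\rho_k^f$, and note that $\rho_k$ is continuous. For bounded $\psi$, differentiating under the expectation gives
$$\frac{d}{d\epsilon}R\big(\phi+\epsilon\psi(x_k)\big)\Big|_{\epsilon=0}=\mathbb E\big[(\rho_k^\phi-\rho_k)(X_k)\,\psi(X_k)\big].\tag{2.2}$$

## 3. Additive Faithfulness

We first express the additive approximation in terms of share curves. Call feature $k$ *randomized* if $X_k$ is independent of $X_{-k}$.

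**Lemma 3.1.** *Among functions $\phi=\sum_k\phi_k(x_k)$ with $\phi_k\in L^1[0,1]$ and $\int\phi_k=0$, the risk has a unique minimizer $f^*=\sum_kf_k^*$. It satisfies $\rho_k^{f^*}=\rho_k$ almost everywhere. If feature $k$ is randomized, then $f_k^*=0$ if and only if $\rho_k\equiv1$.*

*Proof.* We have $P_i(f)\ge e^{-B}/m$ and $-\log P_i(\phi)\ge\max_j\phi(\mathbf x_j)-\phi(\mathbf x_i)$. Hence, for every $k$,
$$R(\phi)\ge \frac{e^{-B}}m\,\mathbb E|\phi(\mathbf x_1)-\phi(\mathbf x_2)|\ge\frac{e^{-B}}m(\min p)^2\|\phi_k\|_1.$$
The components of a minimizing sequence are thus bounded in $L^1$. By the theorem of Komlós (1967), their Cesàro means along a subsequence converge almost everywhere to integrable functions. By convexity and Fatou's lemma, the recentered limit is a minimizer. It is unique because log-sum-exp is strictly convex modulo constants. The identity of share curves follows from (2.2).

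Let $k$ be randomized. If $f_k^*=0$, then $\rho_k^{f^*}\equiv1$ by (2.1), so $\rho_k\equiv1$. Conversely, let $\rho_k\equiv1$, and replace $\phi_k$ by the constant $\mathbb E\phi_k(X_k)$. This leaves the linear term of $R(\phi)$ unchanged. By Jensen's inequality, conditionally on the other features, it strictly lowers the log-sum-exp term unless $\phi_k$ was already constant. ∎

**Definition 3.1.** Feature $k$ is *hidden* if it is relevant and $f_k^*=0$. The utility is *additively faithful* if no feature is hidden.

By Lemma 3.1, a hidden randomized feature has exactly the same distribution among chosen items as among offered items. All of its average marginal component effects are zero.

### 3.1. The Threshold

Our main result is stated in terms of
$$w(m,n)=n\,(m^{1/n}-1).$$

**Theorem 3.1.** (Threshold) *There is an absolute constant $C$ such that the following hold under the uniform design, for all $m\ge2$ and $n\ge1$.*

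*(a) Every concave utility with at most $n+1$ relevant features and range at most $w(m,n)/2000$ is additively faithful.*

*(b) For every $d\ge n+1$ there is a concave utility on $[0,1]^d$, of range at most $C\,w(m,n)$, for which all $d$ features are relevant and features $n+1,\dots,d$ are hidden. When $n=1$ it is infinitely differentiable.*

The proof is in Section 6. With $d=n+1$ the two parts match up to constants. With $n=1$, part (b) gives a smooth concave utility that meets every hypothesis of Theorem 3.1 of Qi, Xu and Lafferty except boundary monotonicity, and for which the conclusion fails.

The form of $w$ has an informal explanation. The best of $m$ items lies in a region of volume about $1/m$, which in $n$ dimensions has side $m^{-1/n}$. Hiding a feature requires the contest among the best items to be decided by utility more than by noise. The utility must then drop by a constant when this volume doubles, which means a slope of order $nm^{1/n}$. Concavity maintains that slope over the remaining distance $1-m^{-1/n}$.

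However large the range, the additive fit is never completely blind.

**Theorem 3.2.** *Under any product design and for any $m\ge2$, a nonconstant concave utility has a relevant feature $k$ with $f_k^*\ne0$.*

The proof is in Section 7. By Theorem 3.1(b) with $n=1$, one feature is the most that can be guaranteed.

### 3.2. Correlated Features

In regression, every product design is faithful (Xu, Chen and Lafferty, 2016). In the DCM the shape of the design matters, even for arbitrarily large menus.

**Definition 3.2.** The design has *log-concave collars* in feature $k$ if there are $\delta>0$ and log-concave densities $q_0,q_1$ such that the conditional density of $X_{-k}$ given $X_k=t$ is $q_0$ for $t\le\delta$ and $q_1$ for $t\ge1-\delta$.

This strengthens the boundary-points condition of Qi, Xu and Lafferty for feature $k$. Like that condition, it allows arbitrary dependence away from the two faces.

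**Theorem 3.3.** *Let $d\ge2$.*

*(a) If the design has log-concave collars in feature $k$ and $B\le\log(m+1)$, then feature $k$ is not hidden.*

*(b) Suppose feature $k$ is randomized and the density of $X_{-k}$ is not log-concave. Then there is $B_0$ such that, for every sufficiently large $m$, some smooth concave utility of range at most $B_0$ hides feature $k$.*

The proof is in Section 8. For a randomized feature, the theorem is a characterization: large menus protect it against all concave utilities of any given range exactly when the other features have a log-concave density.

It also gives the menu size needed when nothing is known about sparsity. Under the uniform design, $m\ge e^B-1$ suffices in every dimension. On the other hand, $w(m,n)\le(e-1)\log m$ once $n\ge\log m$. By Theorem 3.1(b), a menu exponentially large in $B$ is therefore necessary.

## 4. Estimation Procedure

Qi, Xu and Lafferty screen features in two stages, called AC/DC. In the population version, the AC stage takes a minimizer $\tilde f=\sum_k\tilde f_k$ of $R$ over centered concave components. If $\tilde f_k=0$, the DC stage minimizes $R(\tilde f+g_k)$ over centered convex functions $g_k(x_k)$. Feature $k$ is discarded if both fits are zero.

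**Proposition 4.1.** *Let feature $k$ be randomized. Then AC/DC discards it if and only if $f_k^*=0$. If moreover $X_{-k}$ has a log-concave density and $B\le\log(m+1)$, then $\tilde f_k\ne0$ if and only if feature $k$ is relevant.*

*Proof.* If $\rho_k\equiv1$, the Jensen argument in Lemma 3.1 shows that both fits vanish. This covers irrelevant features in particular. If $\tilde f_k=0$, then $\rho_k^{\tilde f}\equiv1$, and (2.2) gives
$$\mathbb E[(1-\rho_k(X_k))\,\psi(X_k)]\ge0\tag{4.1}$$
for all bounded concave $\psi$. If the DC fit is also zero, (4.1) holds for bounded convex $\psi$ too. Taking $\psi=\pm t^j$ for all $j$ gives $\rho_k\equiv1$.

Under the additional hypotheses, $\rho_k$ is log-concave by Lemmas 6.1 and 6.2 below, and it is nonconstant if feature $k$ is relevant. It has mean one, so $\{\rho_k\ge1\}$ is a proper subinterval $[a,b]$ of $[0,1]$. The concave function $\psi(t)=(t-a)(b-t)$ then violates (4.1), so $\tilde f_k\neq0$. ∎

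Theorems 3.1 and 3.2 therefore apply to AC/DC as well, and the DC stage is unnecessary in the setting of the second claim. Theorem 3.2 of Qi, Xu and Lafferty, on the faithfulness of AC/DC, does not list boundary monotonicity, although its proof uses it. Our smooth example shows that the hypothesis is needed there too.

## 5. Discussion

Whether concavity justifies additive screening in the DCM is governed by a comparison between the range of the utility and the size of the menu. Our results concern the population setting with independent items. The constants in Theorem 3.1 are far apart: the proof gives a very large $C$, so part (b) identifies the order of the threshold and not a practical value for it. The condition $B\le\log(m+1)$, in contrast, is explicit.

We do not know whether Theorem 3.1(a) remains true when $n$ counts the retained features and any number of others may be relevant. If it does, the output of the fit and a bound on $B$ would together certify that nothing was missed.

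## 6. Proof of Theorem 3.1

### 6.1. Faithfulness Below the Threshold

We normalize $\max f=0$, and write $t=x_k$ and $\mathbf y=\mathbf x_{-k}$.

We use the following form of the Prékopa–Leindler inequality. Let $h_0,h_1,h\ge0$ have positive finite integrals, and suppose $h(\frac{\mathbf y+\mathbf y'}2)^2\ge h_0(\mathbf y)h_1(\mathbf y')$ for all $\mathbf y,\mathbf y'$. Then $(\int h)^2\ge\int h_0\int h_1$. If equality holds, then $h_1$ is almost everywhere a positive multiple of a translate of $h_0$ (Dubuc, 1977; see Theorem 1.3 of Böröczky and De, 2021).

**Lemma 6.1.** *Suppose $\log G$ is concave on $(-\infty,0]$, and $q$ is a positive continuous log-concave density on the cube. Then $t\mapsto\int G(f(t,\mathbf y))q(\mathbf y)\,d\mathbf y$ is log-concave. If it is constant on an interval, then $f$ does not depend on $t$ in that interval.*

*Proof.* Let $h_t(\mathbf y)=G(f(t,\mathbf y))q(\mathbf y)$, extended by zero outside the cube. This is jointly log-concave in $(t,\mathbf y)$, since $\log G$ is concave and increasing. The inequality, applied to $h_t$, $h_{t'}$ and $h_{(t+t')/2}$, gives the first claim.

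On an interval of constancy equality holds, so $h_{t'}$ is a multiple of a translate of $h_t$. Both are positive exactly on the cube, so the translation is zero. Their integrals agree, so the multiple is one. Since $G$ is strictly increasing and $f$ is continuous, $f(t,\cdot)=f(t',\cdot)$. ∎

**Lemma 6.2.** *If $B\le\log(m+1)$, then $\log G$ is concave on $(-\infty,0]$, for any design.*

*Proof.* Fix $u\le0$. Let $\pi=e^u/(e^u+S_f)$ and $a_j=\mathbb E\pi^j$. Then $G=a_1$, $G'=a_1-a_2$ and $G''=a_1-3a_2+2a_3$.

Put $o=e^u/(m-1)$. Since $(m-1)e^{-B}\le S_f\le m-1$, we have $\pi_-\le\pi\le\pi_+$, where $1-\pi_-=1/(1+o)$ and $1-\pi_+=1/(1+oe^B)$. Now $1+oe^B\le1+o(m+1)\le2(1+o)$, which says that $2\pi_+\le1+\pi_-$. Using $a_3\le\pi_+a_2$ and $a_2\ge\pi_-a_1$,
$$GG''-G'^2=2a_1a_3-a_1a_2-a_2^2\le a_1a_2(2\pi_+-1-\pi_-)\le0.\qquad∎$$

To go beyond $\log m$ we use the Laplace transform $\Lambda(\lambda)=\mathbb Ee^{-\lambda S_f}$ and its elasticity
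$$D(\lambda)=-\frac{\lambda\Lambda'(\lambda)}{\Lambda(\lambda)}=(m-1)\frac{\mathbb E[\xi e^{-\xi}]}{\mathbb E[e^{-\xi}]},\qquad\xi=\lambda e^{f(X)}.$$

**Lemma 6.3.** *If $\lambda_0>0$ and $D\ge4$ on $[\lambda_0,\infty)$, then $(\log G)'(u)\ge\frac12$ and $(\log G)''(u)\le0$ for all $u\le-\log(4\lambda_0)$.*

*Proof.* Let $\theta=e^u$ and $\mu_j=\int_0^\infty\lambda^je^{-\lambda\theta}\Lambda(\lambda)\,d\lambda$. Then $G(u)=\theta\mu_0$, so
$$(\log G)'=1-\theta\frac{\mu_1}{\mu_0},\qquad(\log G)''=-\theta\frac{\mu_1}{\mu_0}\Big(1-\theta\frac{\mu_2}{\mu_1}\Big)-\theta^2\frac{\mu_1^2}{\mu_0^2}.$$
The function $W(\lambda)=\lambda^4e^{-\lambda\theta}\Lambda(\lambda)$ is nonincreasing on $[\lambda_0,\infty)$. Therefore
$$\mu_2-2\lambda_0\mu_1\le\int_{\lambda_0}^\infty\frac{\lambda-2\lambda_0}{\lambda^3}W(\lambda)\,d\lambda\le W(2\lambda_0)\int_{\lambda_0}^\infty\frac{\lambda-2\lambda_0}{\lambda^3}\,d\lambda=0.$$
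By Cauchy–Schwarz, $\mu_1/\mu_0\le\mu_2/\mu_1\le2\lambda_0\le1/(2\theta)$. Both claims follow. ∎

**Lemma 6.4.** *Let $\varphi$ be continuous and concave on $[0,1]^n$ with range at most $\bar B$, where $\bar B\ge n$. Let $Y$ be uniform, $\lambda>0$, $\xi=\lambda e^{\varphi(Y)}$ and $\delta=\min(1,\lambda e^{\max\varphi})$. Then*
$$\mathbb E[\xi e^{-\xi}]\ge\frac\delta e\Big(\frac n{e\bar B}\Big)^n\,\mathbb E[e^{-\xi}].$$

*Proof.* In polar coordinates about a maximizer $\mathbf y^*$, write $Y=\mathbf y^*+V(\Theta-\mathbf y^*)$. Here $\Theta$ lies on the boundary of the cube, $V$ is independent of $\Theta$, and $\mathbb P(V\le r)=r^n$ on $[0,1]$.

Condition on $\Theta$. Then $\log\xi$ is a concave nonincreasing function of $V$. If $\{\xi\le1\}$ has positive probability, it equals $\{V\ge r_1\}$ for some $r_1<1$, and $\xi=\delta$ at $V=r_1$. On this event concavity gives
$$\xi\ge\delta e^{-\bar BU},\qquad U=\frac{V-r_1}{1-r_1}.$$
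Given the event, $U$ has density proportional to $(r_1+(1-r_1)u)^{n-1}$. The ratio of this density to $u^{n-1}$ is nonincreasing, so $\mathbb P(U\le n/\bar B\mid V\ge r_1)\ge(n/\bar B)^n$.

Averaging over $\Theta$, we obtain
$$\mathbb E[\xi e^{-\xi};\,\xi\le1]\ge\frac\delta e\Big(\frac n{e\bar B}\Big)^n\mathbb P(\xi\le1).$$
On $\{\xi>1\}$ we have $\xi e^{-\xi}\ge e^{-\xi}$. Adding the two bounds proves the lemma. ∎

*Proof of Theorem 3.1(a).* Suppose $f_k^*=0$. We must show that $f$ does not depend on $t=x_k$. Adding or deleting irrelevant features changes neither $G$ nor $\rho_k$, so we may assume $\mathbf y\in[0,1]^n$. By Lemma 3.1,
$$\int G(f(t,\mathbf y))\,d\mathbf y=1/m\qquad\text{for all }t.\tag{6.1}$$
By Lemma 6.1, it suffices to prove that $\log G$ is concave on $(-\infty,0]$.

If $m^{1/n}\le2000$, then $w(m,n)\le m^{1/n}\log m\le2000\log m$, and Lemma 6.2 applies. Otherwise set $\bar B=nm^{1/n}/2000$, so that $\bar B\ge\max(B,n)$. Let
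$$r=-\min_t\max_{\mathbf y}f(t,\mathbf y)\ge0,$$
with the minimum attained at $t_0$. Applying Lemma 6.4 to every slice $f(t,\cdot)$ and integrating over $t$ gives
$$D(\lambda)\ge A\min(1,\lambda e^{-r}),\qquad A=\frac{m-1}e\Big(\frac n{e\bar B}\Big)^n\ge\frac1{2e}\Big(\frac{2000}e\Big)^n\ge16e^{2n}.\tag{6.2}$$

We first show that $r\le2n$. By (6.2), Lemma 6.3 applies with $\lambda_0=e^r/4$. Hence $G'\ge G/2$ on $(-\infty,-r]$, an interval that contains all values of $f(t_0,\cdot)$.

Let $(t^*,\mathbf y^*)$ maximize $f$. For $0\le\eta<1$, concavity gives
$$f\big((1-\eta)t_0+\eta t^*,\,(1-\eta)\mathbf y+\eta\mathbf y^*\big)\ge(1-\eta)f(t_0,\mathbf y).$$
Apply (6.1) at $(1-\eta)t_0+\eta t^*$, and restrict the integral to the shrunken cube $(1-\eta)[0,1]^n+\eta\mathbf y^*$. This yields
$$\frac1m\ge(1-\eta)^n\int G\big((1-\eta)f(t_0,\mathbf y)\big)\,d\mathbf y,$$
with equality at $\eta=0$. The derivative of the right side at $\eta=0$ is thus nonpositive. On the slice $t_0$ this gives
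$$n\int G(f)\,d\mathbf y\ge\int(-f)\,G'(f)\,d\mathbf y\ge\frac r2\int G(f)\,d\mathbf y,$$
and so $r\le2n$.

Now (6.2) shows that $D\ge4$ on $[1/4,\infty)$. By Lemma 6.3, $\log G$ is concave on $(-\infty,0]$. ∎

### 6.2. Hidden Features Above the Threshold

The next lemma turns a second-order inequality into an exactly flat share curve. Subscripts $t$ denote partial derivatives.

**Lemma 6.5.** *Let an item be described by independent variables $T\in[-1,1]$ and $Y\in[0,1]^n$. Let $F$ be concave on $[-\tau,\tau]\times[0,1]^n$, with $F$ and all its $t$-derivatives continuous. Put $f_0=F(0,Y)$ and $G_0=G_{f_0}$. Suppose that, at $t=0$,*
$$\mathbb E[G_0'(f_0)F_t]=0,\qquad\mathbb E[G_0''(f_0)F_t^2+G_0'(f_0)F_{tt}]>0.\tag{6.3}$$
*Then for every small $\epsilon>0$ there is a smooth convex function $b$ such that the concave utility $f=F(\epsilon T,Y)-b(\epsilon T)$ depends on $T$ and satisfies*
$$\|f-f_0\|_\infty=O(\epsilon),\qquad\mathbb E[G_f(f)\mid T]=1/m.$$

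*Proof.* We have $G_\phi(u)=\mathbb E\,\sigma(u-\log S_\phi)$, where $\sigma$ is the logistic function. If $\|\phi-\tilde\phi\|_\infty\le\eta$, then $|\log S_\phi-\log S_{\tilde\phi}|\le\eta$. Consequently
$$G_{\tilde\phi}(u-\eta)\le G_\phi(u)\le G_{\tilde\phi}(u+\eta),\qquad\|G_\phi^{(j)}-G_{\tilde\phi}^{(j)}\|_\infty\le\eta\quad(j=1,2).\tag{6.4}$$

For a bounded utility $\phi$, define $c_\phi(t)$ as the unique solution of
$$\mathbb E\,G_\phi\big(F(t,Y)-c_\phi(t)\big)=1/m.$$
By (6.4), $|c_\phi-c_{\tilde\phi}|\le\|\phi-\tilde\phi\|_\infty$. By the implicit function theorem $c_\phi$ is smooth, and
$$c_\phi'=\frac{\mathbb E[G_\phi'F_t]}{\mathbb E[G_\phi']},\qquad c_\phi''=\frac{\mathbb E[G_\phi''\,(F_t-c_\phi')^2+G_\phi'F_{tt}]}{\mathbb E[G_\phi']},$$
where the derivatives of $G_\phi$ are evaluated at $F-c_\phi$. In particular $|c_\phi'|\le M:=\max|F_t|$.

At $(\phi,t)=(f_0,0)$, equations (2.1) and (6.3) give $c=c'=0$ and $c''>0$. By (6.4), the formulas above are continuous in $(\phi,t)$. So there is $\delta\in(0,\tau)$ such that $c_\phi''(t)>0$ whenever $\|\phi-f_0\|_\infty\le\delta$ and $|t|\le\delta$.

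Take $\epsilon\le\delta/(1+2M)$. Let $\mathcal K$ be the set of $M$-Lipschitz functions $b$ on $[-\epsilon,\epsilon]$ with $b(0)=0$. This set is convex and compact in the uniform norm. For $b\in\mathcal K$, the utility $\phi_b=F(\epsilon T,Y)-b(\epsilon T)$ is within $2M\epsilon\le\delta$ of $f_0$. The map
$$b\mapsto c_{\phi_b}-c_{\phi_b}(0)$$
is continuous from $\mathcal K$ to itself, and its values are smooth and convex. By Schauder's theorem it has a fixed point $b$.

Set $f=\phi_b$. Then $\mathbb E[G_f(f-c_f(0))\mid T]=1/m$. Taking expectations and comparing with (2.1) forces $c_f(0)=0$, which is the required identity.

Finally, $F_t(0,\cdot)$ is not constant. If it were, it would vanish by the first condition in (6.3), and the second would fail because $F_{tt}\le0$. Hence $\partial_t(F-b)(0,\cdot)$ is not identically zero, and $f$ depends on $T$. ∎

*Proof of Theorem 3.1(b).* Let $Y=(X_1,\dots,X_n)$, and let $T$ be the average of $2X_k-1$ over $k>n$. Write $w=w(m,n)$, and note that $w\ge\log m\ge\log2$. We construct a function $F$ satisfying (6.3).

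*The base utility.* Define the convex function
$$z(\mathbf y)=n\big(m^{1/n}\max_jy_j-1\big).$$
The variable $Z=z(Y)$ has density $\nu/m$ on $[-n,w]$, where $\nu(z)=(1+z/n)^{n-1}$, and $\mathbb P(Z\le0)=1/m$. The function $\nu$ is nondecreasing and satisfies:

- $\nu\le1$ for $z\le0$, and $\nu\le e^z$ for $z\ge0$;
- $\nu\ge1/e$ on $[-1,0]$;
- $\nu'\ge1/e$ on $[-1,0]$ if $n\ge2$.

Let $L\ge3$ be an absolute constant, chosen below, and put
$$g(z)=2e^L\log(1+e^{Lz}),\qquad f_0=-g(Z).$$
Then $0<g''\le Lg'$ everywhere, $g''\ge Lg'/2$ for $z\le0$, and $g'\ge L$ for $z\ge-1$. The range of $f_0$ is at most $2e^L(L+1)w$.

*A uniform bound on the share function.* Let
$$\gamma(z)=G_0'(-g(z))\,g'(z)=-\frac d{dz}G_0(-g(z)),$$
so that $\gamma>0$ and $\int\gamma\le1$. We claim that, for all $m$, $n$ and $L\ge3$,
$$\gamma\ge\gamma_0:=10^{-4}\qquad\text{on }[-1,-\tfrac12].\tag{6.5}$$
Fix $z$ in this interval and let $\kappa=g'(z)\ge L$. For the competitors $Z_2,\dots,Z_m$, put $\xi_j=e^{g(z)-g(Z_j)}$ and $\Xi=\sum_{j\ge3}\xi_j$. Then
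$$G_0'(-g(z))=(m-1)\,\mathbb E\frac{\xi_2}{(1+\xi_2+\Xi)^2}.$$
On $[z,z+1/\kappa]\subset[-1,0]$ we have $g'\le\kappa e^{L/\kappa}\le e\kappa$. Thus $\xi_2\in[e^{-e},1]$ with probability at least $1/(em\kappa)$.

Independently, the event $\mathcal E=\{Z_j>0\text{ for all }j\ge3\}$ has probability $(1-1/m)^{m-2}\ge1/e$, and
$$\mathbb E[\Xi\mid\mathcal E]=\frac{m-2}{m-1}\int_0^we^{g(z)-g(s)}\nu(s)\,ds\le\int_0^\infty e^{-Ls+s}\,ds\le\frac12.$$
By Markov's inequality, $\mathbb P(\Xi\le1)\ge1/(2e)$. Altogether,
$$\gamma(z)\ge\kappa(m-1)\cdot\frac1{em\kappa}\cdot\frac1{2e}\cdot\frac{e^{-e}}9\ge\frac{e^{-e}}{36e^2}>\gamma_0.$$

*The perturbation.* Fix two smooth functions on $\mathbb R$, independent of all parameters. The first, $v_1$, takes values in $[0,1]$, is supported in $(-\frac32,-\frac34)$, and equals $1$ on $[-1,-\frac78]$. The second, $v_2\ge0$, is supported in $(-\frac34,-\frac12)$ and has integral $1$. From now on, integrals are over $[-n,w]$.

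Let $v=v_1-\beta v_2$, with $\beta$ chosen so that $\int\gamma v\nu=0$. By (6.5), $0\le\beta\le e/\gamma_0$. Hence $|v'|\le K$ for an absolute constant $K$ that does not depend on $L$. With $a=g'v$ and $\eta>0$, set
$$\Psi(t,z)=-g+ta-\frac{t^2}2\Big(\frac{a'^2}{g''}+\eta\Big),\qquad F(t,\mathbf y)=\Psi(t,z(\mathbf y)).$$
This is the standard second-order extension that relates Prékopa's theorem to variance inequalities; see Nguyen (2013).

At $t=0$ we have $\Psi_z=-g'<0$ and $\Psi_{zz}=-g''<0$, and the Hessian of $\Psi$ has determinant $\eta g''>0$. By compactness, $\Psi$ is concave and decreasing in $z$ on $[-\tau,\tau]\times[-n,w]$ for some $\tau>0$. Since $z(\mathbf y)$ is convex, $F$ is concave.

*Verification of (6.3).* The first expression in (6.3) equals $\frac1m\int\gamma v\nu=0$. The second equals $J/m-\eta\,\mathbb EG_0'(f_0)$, where
$$J=\int G_0''(-g)\,g'^2v^2\nu-\int G_0'(-g)\Big(g''v^2+2g'vv'+\frac{g'^2v'^2}{g''}\Big)\nu.$$
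Integrate the first term by parts, using $G_0''(-g)g'=-\frac d{dz}G_0'(-g)$ and $v(w)=0$. It becomes
$$(\gamma v^2\nu)(-n)+\int G_0'(-g)\big(g''v^2\nu+2g'vv'\nu+g'v^2\nu'\big).$$
After cancellation,
$$J=(\gamma v^2\nu)(-n)+\int\gamma v^2\nu'-\int\gamma\,v'^2\,\nu\,\frac{g'}{g''}.$$
The first two terms are nonnegative. If $n=1$, the first is $\gamma(-1)\ge\gamma_0$. If $n\ge2$, the second is at least $\gamma_0/(8e)$. The last integral is at most $2K^2/L$, since $v$ is supported in $z\le0$. Choosing $L=3+32eK^2/\gamma_0$ gives $J>0$, so (6.3) holds for small $\eta$.

Lemma 6.5 now provides a concave utility $f$ with $\rho_k\equiv1$ for all $k>n$. By Lemma 3.1, $f_k^*=0$ for these $k$. They are all relevant because $f$ depends on $T$. The first $n$ features are relevant because $f=f_0$ when $T=0$. For small $\epsilon$ the range is at most $2e^L(L+1)w+1\le Cw$. If $n=1$, then $z$ is affine and $f$ is smooth. ∎

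## 7. Proof of Theorem 3.2

*Proof.* Under a product design every irrelevant feature has $\rho_k\equiv1$. By Lemma 3.1, it suffices to show that $f$ is constant if $\rho_k\equiv1$ for all $k$.

Let $h=G\circ f$. Along each line parallel to an axis, $h$ is absolutely continuous and unimodal, with values in $[0,1]$. Hence $\partial_kh$ is integrable. By Fubini's theorem and independence, for all $a<b$,
$$\int_a^b\mathbb E\,\partial_kh(t,X_{-k})\,dt=\frac{\rho_k(b)-\rho_k(a)}m=0.$$
Thus $\mathbb E[\partial_kh(X)\mid X_k]=0$ almost surely.

Let $\mathbf x^*$ maximize $f$. Multiply by $x_k^*-X_k$, take expectations, and sum over $k$. By concavity,
$$0=\mathbb E\big[G'(f(X))\,(\mathbf x^*-X)\cdot\nabla f(X)\big]\ge\mathbb E\big[G'(f(X))\,(f(\mathbf x^*)-f(X))\big].$$
Since $G'>0$ and the design is positive, $f$ is constant. ∎

## 8. Proof of Theorem 3.3

*Proof of (a).* Suppose $f_k^*=0$. Then $f^*$ depends only on $\mathbf x_{-k}$, so $\rho_k^{f^*}$ is constant on each of $[0,\delta]$ and $[1-\delta,1]$. By Lemma 3.1 and continuity, so is $\rho_k$. By Lemmas 6.2 and 6.1, the function $t\mapsto f(t,\mathbf y)$ is constant on each of these intervals, for every $\mathbf y$. A concave function that is constant near both ends of $[0,1]$ is constant throughout. Hence feature $k$ is irrelevant. ∎

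*Proof of (b).* Let $T=2X_k-1$ and $Y=X_{-k}$, and let $q$ be the density of $Y$. Define
$$H_K(\zeta)=\int e^{-K|\mathbf y-\zeta|^2}q(\mathbf y)\,d\mathbf y.$$
As $K\to\infty$, the function $(K/\pi)^{(d-1)/2}H_K$ converges to $q$ in the interior of the cube. Since $q$ is continuous and not log-concave, some $H_K$ is not log-concave. We may therefore fix $K$, a point $\zeta$ and a direction $\omega$ such that $H(t)=H_K(\zeta+t\omega)$ satisfies $(\log H)''(0)>0$.

Let
$$F(t,\mathbf y)=-K|\mathbf y-\zeta-t\omega|^2-\alpha_mt,$$
with $\alpha_m$ chosen so that the first condition in (6.3) holds. This function is smooth and concave, and $f_0=F(0,Y)$ does not depend on $m$.

As $m\to\infty$, the variable $S_{f_0}/m$ stays bounded away from zero and converges in probability to $\mathbb Ee^{f_0}$. It follows that $mG_0'(u)$ and $mG_0''(u)$ both converge to $e^u/\mathbb Ee^{f_0}$, uniformly on bounded sets. Let $Q$ be the probability measure with density proportional to $e^{f_0}q$. Then $m$ times the second expression in (6.3) converges to
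$$\operatorname{Var}_Q(F_t)+\mathbb E_QF_{tt}=(\log H)''(0)>0.$$
So Lemma 6.5 applies for every large $m$. It gives a smooth concave utility that depends on $x_k$, has $\rho_k\equiv1$, and has range at most $B_0=\max f_0-\min f_0+1$. By Lemma 3.1, feature $k$ is hidden. ∎
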